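# Spurious Factor Models of Every Positive Order of Integration

Claude

*Autonomous unpublished manuscript*

**Abstract**

He and Zhang (2023) showed that the leading sample eigenvalues of a factorless $I(d)$ panel are asymptotically normal when $d\ge1$ and the two dimensions are proportional. Their theorem rests on an eigenvalue separation hypothesis whose proof they left open. This paper proves the hypothesis for every real $d>0$, with demeaning or polynomial detrending, and extends the distribution theory to all these orders under four moments. For $d>1/2$ we drop proportionality and give a necessary and sufficient condition for normality. For $d\le1/2$ and weak cross-sectional dependence, we find the exact range of dimensions in which the eigenvalues are consistent and prove a central limit theorem throughout that range. With proportional dimensions, the original centering is valid if and only if $d>1/4$.

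## 1 Introduction

A few dominant principal components are the usual evidence for a factor structure in a panel of $N$ series observed over $T$ periods. Persistence alone can produce the same evidence. Onatski and Wang (2021) computed the limits of the variance shares and estimated factors in a factorless unit-root panel, and Zhang, Pan and Gao (2018) obtained a central limit theorem for the largest eigenvalues in the unit-root case.

He and Zhang (2023), henceforth HZ, carried both results over to $I(d)$ panels with real $d\ge1$. Their Theorem 2 states that, for fixed $K$,

$$
\sqrt{\frac\nu2}\left(\log\frac{\widehat\lambda_k}{\sigma_k^2}-\mu\right)_{k\le K}\Rightarrow\mathcal N(0,I_K).\tag{1}
$$

Here $\widehat\lambda_k$ are the sample eigenvalues, $\sigma_k$ are the singular values of the demeaned integration matrix, and $\mu,\nu$ depend on the long-run covariance. The theorem assumes that $N/T\to c\in(0,\infty)$ and that the ratios $\sigma_k^2/\sigma_{k+1}^2$ stay away from one. HZ support the second assumption numerically and pose its proof as an open question, so their theorem is conditional when $d\neq1$. They also set aside all orders $d<1$.

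Our first contribution answers the open question for every real $d>0$ and any degree of polynomial detrending. The closest result is that of Liu and Wang (2026), who use Gantmacher–Krein theory to prove simplicity of the limiting eigenvalues for integer $d$ without demeaning. We show instead, by varying the length of the observation window, that every limiting spurious factor ends at $\pm\sqrt{2d}$. This rules out multiple eigenvalues. Deducing simplicity from a boundary identity is a known device. See Tian (2020) for the kernel $|s-t|^{2d-1}$ with $d<1/2$, and Kwaśnicki (2023), following Fall et al. (2023), for the fractional Laplacian.

Our second contribution extends Theorems 1 and 2 of HZ to all $d>1/2$, without the separation hypothesis or proportional dimensions. We obtain the asymptotic law even when their spectral condition for normality fails, and we show that this condition is necessary for (1).

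Our third contribution concerns $0<d\le1/2$, where the small eigenvalues carry most of the variance and bias the large ones. Merlevède, Najim and Tian (2019) and Tian (2020) studied this effect for stationary long memory data with separable covariance and proportional dimensions. The threshold $d=1/4$ already appears in their work. For non-Gaussian data, Tian's central limit theorem needs a diagonal cross-sectional covariance and $d>1/8$, with eight moments when $d\le1/4$. For the non-separable model of HZ, we prove a central limit theorem for every $d>0$, with four moments and non-diagonal dependence, whenever the eigenvalues are consistent. The proof applies the Efron–Stein inequality to the difference between a sample eigenvalue and the Rayleigh quotient at the population eigenvector.

Section 2 presents the separation theorem and the theory for $d>1/2$. Section 3 treats $d\le1/2$. Section 4 discusses testing and the limits of the results, and Section 5 concludes. Proofs are collected in the appendices.

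## 2 Spurious Factor Models of Order Above One Half

Fix $d>0$. All limits are taken as $T\to\infty$ with $N=N(T)\to\infty$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm sp}$ for the spectral norm. The observations $X_t\in\mathbb R^N$, $1\le t\le T$, follow the model of HZ:

$$
X_t=X_0+\sum_{\ell=0}^{t-1}a_\ell u_{t-\ell},\qquad a_\ell=\frac{\Gamma(d+\ell)}{\ell!\,\Gamma(d)},\qquad u_t=\sum_{\ell=0}^\infty\Psi_\ell\varepsilon_{t-\ell}.
$$

The $N\times N$ matrices $\Psi_\ell$ may depend on $T$ and need not commute. Put $\Psi=\sum_\ell\Psi_\ell\ne0$ and

$$
\Omega=\Psi\Psi',\qquad \nu=\frac{(\operatorname{tr}\Omega)^2}{\operatorname{tr}\Omega^2},\qquad \mu=\log\frac{\operatorname{tr}\Omega}{T}.
$$

**Assumption 2.1.** The innovations $\varepsilon_{t,i}$ are i.i.d. from a fixed law with mean zero, variance one and a finite fourth moment.

**Assumption 2.2.** For a fixed summable sequence $\varphi_\ell$, we have $\|\Psi_\ell\|\le\varphi_\ell\|\Psi\|$ for all $\ell\ge0$.

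**Assumption 2.3.** The panel is factorless: $\lambda_{\max}(\Omega)/\operatorname{tr}\Omega\to0$, or equivalently $\nu\to\infty$.

All three are among the assumptions of HZ. The short-run dynamics enter our results through

$$
\delta_T=\sum_{\ell\ge0}\varphi_\ell\min\{1,\ell/T\}\to0 .
$$

Fix an integer $p\ge0$. Let $C$ be the orthogonal projection in $\mathbb R^T$ that removes polynomials in $t$ of degree at most $p$, so that $p=0$ is demeaning. Let $A$ be the upper triangular matrix with entries $A_{s,t}=a_{t-s}$, and let $\mathbf u=[u_1,\dots,u_T]$. The detrended data are

$$
\widetilde X=[X_1,\dots,X_T]\,C=\mathbf u\,\Phi,\qquad \Phi=AC=\sum_{k=1}^T\sigma_kw_kU_k',
$$

where the sum is a singular value decomposition with $\sigma_1\ge\sigma_2\ge\cdots$. Let $\widehat\lambda_k$ and $\widehat U_k$ be the ordered eigenvalues and unit eigenvectors of $T^{-1}\widetilde X'\widetilde X$. The sample and population variance shares are $\widehat\xi_k=\widehat\lambda_k/\sum_j\widehat\lambda_j$ and $\xi_k=\sigma_k^2/\sum_j\sigma_j^2$.

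The continuous counterpart of $A'$ is the fractional integral

$$
(Jf)(t)=\frac1{\Gamma(d)}\int_0^t(t-s)^{d-1}f(s)\,ds .
$$

Let $\mathcal C$ be the orthogonal projection in $L^2(0,1)$ that removes polynomials of degree at most $p$. Let $\theta_1\ge\theta_2\ge\cdots$ be the positive eigenvalues of $\mathcal CJJ^*\mathcal C$, counted with multiplicity, and let $\phi_k$ be corresponding unit eigenfunctions.

**Theorem 1.** *For every real $d>0$, every $p\ge0$ and every $k\ge1$,*

$$
\sigma_k^2/T^{2d}\to\theta_k,\qquad \theta_k>\theta_{k+1}>0 .
$$

*Moreover, $\phi_k$ is continuous on $[0,1]$ and $\phi_k(1)^2=2d$.*

The separation hypothesis, Assumption 2.4 of HZ, therefore always holds.

To describe the fluctuations, take independent standard normal variables $g_i$ and define

$$
\chi_\Omega=\frac1{\sqrt2\,\|\Omega\|}\sum_{i=1}^N\lambda_i(\Omega)(g_i^2-1).
$$

**Theorem 2.** *Let $d>1/2$ and let Assumptions 2.1–2.3 hold. Fix $k,K\ge1$.*

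*(i) We have $\widehat\xi_k-\xi_k\xrightarrow{\mathbb P}0$, $\ \xi_k\to\theta_k/\sum_j\theta_j>0$, and $|\widehat U_k'U_k|\xrightarrow{\mathbb P}1$.*

*(ii) If $\sqrt\nu\,\delta_T\to0$, the Lévy–Prokhorov distance between the law of the left side of (1) and the law of $K$ independent copies of $\chi_\Omega$ tends to zero.*

*(iii) If $\sqrt\nu\,\delta_T\to0$, then (1) holds if and only if $\lambda_{\max}(\Omega)/\|\Omega\|\to0$.*

**Remark 1.** HZ assume $N\asymp T$, $\nu=O(N^\iota)$ and $\sum_\ell\ell^{\iota/2}\varphi_\ell<\infty$, where one may take $\iota\le1$. Dominated convergence then gives $\delta_T=o(T^{-\iota/2})$, so $\sqrt\nu\,\delta_T\to0$. Thus Theorem 2 contains their Theorems 1 and 2. If $\sum_\ell\ell\varphi_\ell<\infty$, it covers every $N=o(T^2)$. If $\Psi_\ell=0$ for $\ell\ge1$, it covers every growth rate of $N$.

**Remark 2.** Remark 1 of HZ suggests replacing the condition in (iii) by a condition on the strictly triangular part of $\Psi'\Psi$. That condition is not enough on its own, since it holds for every diagonal $\Psi$. For $\Omega=\operatorname{diag}(\sqrt N,1,\dots,1)$, part (ii) gives the non-Gaussian marginal limit $(g_1^2-1)/2+g_2/\sqrt2$.

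## 3 Spurious Factor Models of Order at Most One Half

For $0<d\le1/2$, set

$$
\kappa=\begin{cases}T^{1-2d},&d<1/2,\\ \log T,&d=1/2.\end{cases}
$$

Lemma 1 below shows that $\xi_k\asymp1/\kappa\to0$, so the range of $d$ in Theorem 2(i) cannot be enlarged. The leading eigenvalues can nevertheless be analyzed if the cross-sectional dependence is weak at all frequencies.

**Assumption 3.1.** For a fixed summable sequence $\varphi_\ell$, we have $\|\Psi_\ell\|_{\rm sp}\le\varphi_\ell\|\Psi\|/\sqrt N$ for all $\ell\ge0$.

This implies Assumptions 2.2 and 2.3, as well as $\nu\asymp N$ and $\lambda_{\max}(\Omega)/\|\Omega\|\to0$.

Some strengthening of Assumption 2.2 is needed. The process $u_t=\varepsilon_t+\mathbf 1_N(\varepsilon_{t,1}-\varepsilon_{t-1,1})$ satisfies it with $\Omega=I$, yet contains a genuine factor. That factor produces an eigenvalue of order $N$, whereas $\sigma_1^2e^\mu=o(N)$ for $d<1/2$.

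**Theorem 3.** *Let $0<d\le1/2$ and let Assumptions 2.1 and 3.1 hold. Fix $K\ge1$.*

*(i) We have $\log(\widehat\lambda_k/\sigma_k^2)-\mu\xrightarrow{\mathbb P}0$ for all $k\le K$ if and only if $\kappa/N\to0$. In that case $|\widehat U_k'U_k|\xrightarrow{\mathbb P}1$.*

*(ii) If $\kappa/N\to0$, there are non-random $b_k=b_{k,T}\to0$ such that*

$$
\sqrt{\frac\nu2}\left(\log\frac{\widehat\lambda_k}{\sigma_k^2}-\mu-b_k\right)_{k\le K}\Rightarrow\mathcal N(0,I_K).
$$

*(iii) If $\kappa/N\to0$ and $\sqrt N\delta_T\to0$, then $b_k=b_k^*(1+o(1))+o(N^{-1/2})$, where*

$$
b_k^*=\frac{\operatorname{tr}\big(\Omega\,\mathbb E[\widetilde X\widetilde X']\big)}{\sigma_k^2(\operatorname{tr}\Omega)^2}\asymp\frac\kappa N .
$$

*(iv) If $\sqrt N\delta_T\to0$, then (1) holds if and only if $\kappa/\sqrt N\to0$.*

For $u_t=\varepsilon_t$, the bias is $b_k^*=1/(N\xi_k)$, the leading part of the classical correction of Lawley (1956). In the proportional regime, Theorems 2 and 3 combine as follows.

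**Corollary 1.** *Let $d>0$, let Assumptions 2.1 and 3.1 hold with $\sum_\ell\ell^{1/2}\varphi_\ell<\infty$, and let $N/T\to c\in(0,\infty)$. Then (1) always holds after a non-random recentering, and it holds as written if and only if $d>1/4$. If $d=1/4$ and $u_t=\varepsilon_t$, its left side converges to a normal vector with covariance $I_K$ and means*

$$
\frac{\sqrt{\pi/(2c)}}{\Gamma(3/4)^2\,\theta_k},\qquad k\le K .
$$

## 4 Discussions and Extensions

### 4.1 Consequences for the Hill Plot

HZ base their tests on the Hill statistics $\widehat\gamma_k=k^{-1}\sum_{i\le k}\log\widehat\lambda_i-\log\widehat\lambda_{k+1}$, with benchmarks $\gamma_k$ computed in the same way from $\sigma_i^2$. Their null distributions and size bounds (Corollaries 1–3 there) follow from (1) by continuous mapping. In the setting of Corollary 1, these results therefore hold for every $d>1/4$, without a separation hypothesis.

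The Hill transformation does not remove the bias for $d\le1/4$. The statistic $\widehat\gamma_1-\gamma_1$ is centered at $b_1-b_2$. Since $b_k^*$ is proportional to $\sigma_k^{-2}$ and $\theta_1>\theta_2$, this difference is negative and of exact order $\kappa/N$.

### 4.2 What Is Not Proved

When $\kappa/\sqrt N\to\infty$, Theorem 3 identifies $b_k$ explicitly only to leading order. The median of $\log(\widehat\lambda_k/\sigma_k^2)-\mu$ is always a valid choice, but we have no counterpart to the centering equation that Tian (2020) obtains in the separable case. We also do not prove that $\theta_k/\theta_{k+1}$ increases with $d$, as the plots of HZ suggest.

## 5 Conclusion

The leading population eigenvalues of an integrated panel are separated at every positive order, so the results of HZ need no separation hypothesis. The spurious variance shares stay positive exactly when $d>1/2$. With proportional dimensions and weak cross-sectional dependence, the uncorrected central limit theorem holds exactly when $d>1/4$, and a recentered version holds for all $d>0$.

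## A Proofs from Section 2

Throughout the appendices we rescale so that $\operatorname{tr}\Omega=1$, which gives $\|\Omega\|=\nu^{-1/2}$. The letter $M$ denotes constants that may depend on $d$, $p$, $(\varphi_\ell)$, the innovation law and fixed eigenvalue indices. They do not depend on $N$, $T$ or the cutoffs $m,\eta$ used below. Vectors in $\mathbb R^T$ are extended by zero to $\mathbb Z$, and $\mathbf L$ is the shift. Put $\varepsilon=[\varepsilon_1,\dots,\varepsilon_T]$ and

$$
Y=T^{-d}\widetilde X,\quad S=Y'Y,\quad S_0=T^{-2d}\Phi'\Phi,\quad \theta_{k,T}=T^{-2d}\sigma_k^2,\quad y_k=\mathbf uw_k,\quad y_k^0=\Psi\varepsilon w_k .
$$

Then

$$
S_{jk}:=U_j'SU_k=\sqrt{\theta_{j,T}\theta_{k,T}}\;y_j'y_k,\qquad \log\frac{\widehat\lambda_k}{\sigma_k^2}-\mu=\log\frac{\lambda_k(S)}{\theta_{k,T}}.\tag{2}
$$

Let $P_m$ be the projection onto the span of $U_1,\dots,U_m$. Let $x_k=(I-U_kU_k')SU_k$, so that $\|x_k\|^2=\sum_{j\ne k}S_{jk}^2$.

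We use four lemmas, proved in Appendix C. The first describes the population matrix.

**Lemma 1.** *Let $d>0$ and fix $k$.*

*(i) The operator $\mathcal CJ$ is compact and of infinite rank, and $\theta_{k,T}\to\theta_k$. Eigenfunctions of $J^*\mathcal CJ$ with positive eigenvalues are bounded.*

*(ii) If $d>1/2$, then $\sum_j\theta_{j,T}\to\sum_j\theta_j<\infty$. If $d\le1/2$, then $\sum_j\theta_{j,T}\asymp\kappa$.*

*(iii) We have $\max_t|w_{k,t}|\le MT^{-1/2}$ and $\|\mathbf L^\ell w_k-w_k\|^2\le M\min\{1,|\ell|/T\}$ for all $\ell\in\mathbb Z$.*

The second is a standard perturbation formula.

**Lemma 2.** *Let $H$ and $D$ be symmetric. Suppose that $\lambda_k(H)$ is simple, has unit eigenvector $v$, and lies at distance at least $g\ge4\|D\|_{\rm sp}$ from the other eigenvalues. Put $x=(I-vv')Dv$, and let $W$ be the inverse of $\lambda_k(H)I-H$ on $v^\perp$. Then $\|W\|_{\rm sp}\le1/g$ and*

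$$
\big|\lambda_k(H+D)-v'(H+D)v-x'Wx\big|\le4g^{-2}\|D\|_{\rm sp}\|x\|^2 .
$$

The last two control the quadratic forms in (2), for any $d>0$. Set $\zeta=\nu^{-1/2}+\delta_T$ under Assumption 2.2, and $\zeta=1/N$ under Assumption 3.1.

**Lemma 3.** *Fix $j$ and $k$.*

*(i) We have $\max_i\mathbb E\|y_i\|^2\le M$, $\ |\mathbb E\|y_k\|^2-1|\le M\delta_T$, and $\sum_{i\ne k}(\mathbb Ey_i'y_k)^2\le M\delta_T$.*

*(ii) We have $\operatorname{var}(y_j^{0\prime}y_k^0)\le M/\nu$, $\ \operatorname{var}(y_j'y_k-y_j^{0\prime}y_k^0)\le M\zeta\delta_T$, and $\max_i\operatorname{var}(y_i'y_k)\le M\zeta$.*

**Lemma 4.** *The vector $\sqrt{\nu/2}\,(\|y_k^0\|^2-1)_{k\le K}$ can be coupled with $K$ independent copies of $\chi_\Omega$ so that the difference tends to zero in $L^2$. Moreover, $\chi_\Omega\Rightarrow\mathcal N(0,1)$ if and only if $\lambda_{\max}(\Omega)/\|\Omega\|\to0$.*

*Proof of Theorem 1.* By Lemma 1(i), it remains to prove simplicity and the statements about $\phi_k$. Let $\mathcal P$ be the space of polynomials of degree at most $p$. For $\tau>0$ and $f\in L^2(0,\infty)$, define

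$$
q_\tau(f)=\min_{\psi\in\mathcal P}\int_0^\tau(Jf-\psi)^2dt .
$$

The form $q_1$ is that of $J^*\mathcal CJ$, extended by zero on $L^2(1,\infty)$. Its positive eigenvalues are the $\theta_k$. The map $f\mapsto f_\tau=\sqrt\tau f(\tau\,\cdot)$ is unitary, and $(Jf)(\tau t)=\tau^{d-1/2}(Jf_\tau)(t)$. Since $\mathcal P$ is invariant under dilations, $q_\tau(f)=\tau^{2d}q_1(f_\tau)$. The max–min principle therefore gives

$$
\tau^{2d}\theta_k\ge\min_{g\in\mathcal E,\ \|g\|=1}q_\tau(g)\qquad\text{whenever }\dim\mathcal E=k.\tag{3}
$$

Let $\theta$ be a positive eigenvalue, let $k$ be the smallest index with $\theta_k=\theta$, and let $f$ be any unit eigenfunction of $q_1$ for $\theta$. Take $\mathcal E$ to be the span of $f$ and the eigenfunctions for $\theta_1,\dots,\theta_{k-1}$.

For $g\in\mathcal E$, put $r_g=Jg-\psi_g$, where $\psi_g$ is the minimizing polynomial at $\tau=1$. This depends linearly on $g$. Since $g$ is bounded and the kernel of $J$ is locally integrable, $r_g$ is continuous on $[0,2]$.

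Let $h\to0$ from either side. For $\psi$ in a fixed basis of $\mathcal P$, orthogonality on $[0,1]$ gives

$$
\int_0^{1+h}r_g\psi=\int_1^{1+h}r_g\psi=O(|h|).
$$

The Gram matrix of this basis on $[0,1+h]$ has a bounded inverse, so refitting the polynomial lowers $\int_0^{1+h}r_g^2$ by only $O(h^2)$. Hence, uniformly over unit $g\in\mathcal E$,

$$
q_{1+h}(g)=q_1(g)+h\,r_g(1)^2+o(|h|).\tag{4}
$$

Write $g=cf+g_1$ with $g_1\perp f$. If $k=1$, then $g_1=0$. Otherwise put $\Delta=\theta_{k-1}-\theta>0$, and note that

$$
q_1(g)\ge\theta+\Delta\|g_1\|^2,\qquad |r_g(1)^2-r_f(1)^2|\le M\|g_1\| .
$$

Because $\Delta x^2-M|h|x\ge-M^2h^2/(4\Delta)$ for all $x$, (3) and (4) yield in both cases

$$
(1+h)^{2d}\theta\ge\theta+h\,r_f(1)^2-o(|h|).
$$

Using both signs of $h$, we obtain $r_f(1)^2=2d\theta$.

This holds for every unit $f$ in the eigenspace. The linear functional $f\mapsto r_f(1)$ is thus injective on the eigenspace, which must have dimension one. Finally, $\phi_k=\pm r_f/\sqrt\theta$ on $[0,1]$. □

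*Proof of Theorem 2.* By (2) and Lemma 3, $\|P_m(S-S_0)P_m\|\xrightarrow{\mathbb P}0$ for each fixed $m$. Also,

$$
\|S-P_mSP_m\|_{\rm sp}\le2\|Y\|_{\rm sp}\|Y(I-P_m)\|_{\rm sp},\qquad \|S_0-P_mS_0P_m\|_{\rm sp}=\theta_{m+1,T}.
$$

Consequently, for any $d>0$, the tail condition

$$
\lim_{m\to\infty}\limsup_{T\to\infty}\mathbb E\|Y(I-P_m)\|_{\rm sp}=0\tag{5}
$$

implies

$$
\|S-S_0\|_{\rm sp}\xrightarrow{\mathbb P}0,\qquad \lambda_k(S)\xrightarrow{\mathbb P}\theta_k,\qquad |\widehat U_k'U_k|\xrightarrow{\mathbb P}1 .\tag{6}
$$

The last two statements use Weyl's inequality, the Davis–Kahan theorem and Theorem 1.

For $d>1/2$, Lemmas 1 and 3 give

$$
\limsup_T\mathbb E\|Y(I-P_m)\|^2\le M\sum_{j>m}\theta_j .
$$

This proves (5) and also $\operatorname{tr}S\xrightarrow{\mathbb P}\sum_j\theta_j$. Part (i) follows.

Now suppose that $\sqrt\nu\,\delta_T\to0$. Splitting the sum for $\|x_k\|^2$ at $m\ge k$ and applying Lemma 3 gives

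$$
\mathbb E\|x_k\|^2\le M\delta_T+M_m(\nu^{-1}+\zeta\delta_T)+M\zeta\sum_{j>m}\theta_{j,T},
$$

where only $M_m$ depends on $m$. Since $\zeta=O(\nu^{-1/2})$, letting $T\to\infty$ and then $m\to\infty$ shows that $\mathbb E\|x_k\|^2=o(\nu^{-1/2})$. Lemma 2 with $H=S_0$ and $D=S-S_0$ gives $\lambda_k(S)=S_{kk}+o_{\mathbb P}(\nu^{-1/2})$.

By Lemma 3, $\|y_k\|^2-\|y_k^0\|^2$ has mean $o(\nu^{-1/2})$ and variance $o(\nu^{-1})$. Hence

$$
\lambda_k(S)/\theta_{k,T}=\|y_k^0\|^2+o_{\mathbb P}(\nu^{-1/2}).
$$

Take logarithms, noting that $\|y_k^0\|^2-1=O_{\mathbb P}(\nu^{-1/2})$. Lemma 4 then gives (ii) and (iii). □

## B Proofs from Section 3

Assume $0<d\le1/2$ and Assumptions 2.1 and 3.1. Put $\rho_k=(S-\mathbb ES)U_k$. The following three lemmas are proved in Appendix D.

**Lemma 5.** *If $\kappa/N\to0$, then (5) holds, and hence so does (6).*

**Lemma 6.** *For any growth rate of $N$, we have $b_k^*\asymp\kappa/N$ and $\mathbb E\|\rho_k\|^2=\theta_{k,T}^2b_k^*+o(\kappa/N)$. The variables $N\|\rho_k\|^2/\kappa$ are uniformly integrable.*

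The next lemma is the main probabilistic step. It shows that the effect of the small eigenvalues is non-random on the scale $N^{-1/2}$, even when that effect is much larger than $N^{-1/2}$.

**Lemma 7.** *If $\kappa/N\to0$, there are non-random $c_k$ and $c_k^*$, depending on $T$, such that*

$$
\lambda_k(S)-S_{kk}=c_k+o_{\mathbb P}(N^{-1/2}),\qquad \|\rho_k\|^2=c_k^*+o_{\mathbb P}(N^{-1/2}).
$$

*Proof of Theorem 3.* Since $x_k-\rho_k=(\mathbb ES)U_k-S_{kk}U_k$, Lemma 3 gives

$$
\mathbb E\|x_k-\rho_k\|^2=\sum_{j\ne k}(\mathbb ES_{jk})^2+\operatorname{var}(S_{kk})\le M(\delta_T+N^{-1}).\tag{7}
$$

*Part (i).* Sufficiency is Lemma 5. Conversely, suppose that $\kappa/N$ is bounded away from zero along a subsequence. The variables $N\|\rho_1\|^2/\kappa$ are uniformly integrable with means bounded away from zero, so no subsequence of them tends to zero in probability. By (7), there is $c_0>0$ such that eventually $\mathbb P(\|x_1\|^2\ge c_0)\ge c_0$ along the subsequence. But

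$$
\lambda_1(S)^2\ge\|SU_1\|^2=S_{11}^2+\|x_1\|^2,\qquad S_{11}\xrightarrow{\mathbb P}\theta_1 .
$$

Hence $\lambda_1(S)/\theta_{1,T}$ does not tend to one in probability.

*Part (ii).* Lemma 3 gives $\|y_k\|^2-\mathbb E\|y_k\|^2=\|y_k^0\|^2-1+o_{\mathbb P}(N^{-1/2})$. Together with Lemma 7, this yields

$$
\frac{\lambda_k(S)}{\theta_{k,T}}=e^{b_k}+\big(\|y_k^0\|^2-1\big)+o_{\mathbb P}(N^{-1/2}),\qquad e^{b_k}:=\mathbb E\|y_k\|^2+\frac{c_k}{\theta_{k,T}} .
$$

By (6), $c_k\to0$. So $b_k$ is well defined for large $T$ and tends to zero. Take logarithms and apply Lemma 4, recalling that $\nu\asymp N$.

*Part (iii).* Put $\epsilon_T=\kappa/N+N^{-1/2}$. The variables $\|\rho_k\|^2/\epsilon_T$ are uniformly integrable by Lemma 6 and lie within $o_{\mathbb P}(1)$ of constants by Lemma 7. They therefore lie within $o_{\mathbb P}(1)$ of their means. The right side of (7) is $o(\epsilon_T)$, so

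$$
\|x_k\|^2=\theta_{k,T}^2b_k^*+o_{\mathbb P}(\epsilon_T).
$$

Lemma 2 and (6) give

$$
\lambda_k(S)-S_{kk}=\sum_{j\ne k}\frac{S_{jk}^2}{\theta_{k,T}-\theta_{j,T}}+o_{\mathbb P}(\epsilon_T).
$$

For each fixed $j\ne k$, Lemma 3 gives $S_{jk}^2=o_{\mathbb P}(\epsilon_T)$. For $j>m\ge k$, we have $(\theta_{k,T}-\theta_{j,T})^{-1}=\theta_{k,T}^{-1}+O(\theta_{m+1,T})$ uniformly. Letting $m\to\infty$ after $T\to\infty$, we find that the sum equals $\|x_k\|^2/\theta_{k,T}+o_{\mathbb P}(\epsilon_T)$.

Thus $c_k/\theta_{k,T}=b_k^*+o(\epsilon_T)$. Since $\mathbb E\|y_k\|^2=1+o(N^{-1/2})$ and $b_k^*\asymp\kappa/N$, part (iii) follows.

*Part (iv).* If $\kappa/\sqrt N\to0$, then (ii) and (iii) give (1). Conversely, (1) implies $\kappa/N\to0$ by (i). Comparison with (ii) gives $\sqrt Nb_1\to0$, and then (iii) gives $\kappa/\sqrt N\to0$. □

*Proof of Corollary 1.* Here $\sqrt N\delta_T\to0$, as in Remark 1. Apply Theorem 2 for $d>1/2$ and Theorem 3 for $d\le1/2$. For $d=1/4$ and $u_t=\varepsilon_t$, we have $\nu=N$ and $b_k^*=\|\Phi\|^2/(N\sigma_k^2)$. The means follow from $\sigma_k^2\sim\theta_k\sqrt T$ and

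$$
\|\Phi\|^2\sim T\sum_{\ell\ge0}a_\ell^2=T\,\frac{\Gamma(1-2d)}{\Gamma(1-d)^2}.\qquad\square
$$

## C Proofs of Lemmas 1–4

### C.1 Proof of Lemma 1

The sequence $a_\ell$ is positive and monotone, and $a_\ell\sim\ell^{d-1}/\Gamma(d)$. Set $a_\ell=0$ for $\ell<0$. As in Merlevède, Najim and Tian (2019), we identify $x\in\mathbb R^T$ isometrically with the step function $\sqrt T x_{\lceil Tt\rceil}$ on $(0,1]$.

*Convergence.* Under this identification, $T^{-d}A'$ has kernel $T^{1-d}a_{\lceil Tt\rceil-\lceil Ts\rceil}$. For each $\eta>0$, this converges to the kernel of $J$ uniformly on $|t-s|\ge\eta$. On the remaining strip, the row and column integrals of both kernels are at most $M(\eta+1/T)^d$. Schur's test gives $T^{-d}A'\to J$ in operator norm. If $d>1/2$, the squared kernels have integrals at most $M(\eta+1/T)^{2d-1}$ over the strip, so the convergence holds in Hilbert–Schmidt norm.

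The step versions of $1,t,\dots,t^p$ converge uniformly, and their Gram matrix has a nonsingular limit. This has two consequences. First, $I-C\to I-\mathcal C$ in Hilbert–Schmidt norm. Second,

$$
((I-C)x)_t=T^{-1/2}\psi(t/T)\quad\text{for some }\psi\in\mathcal P\text{ with coefficients bounded by }M\|x\|.\tag{8}
$$

Hence $T^{-d}\Phi'\to\mathcal CJ$ in operator norm, and in Hilbert–Schmidt norm if $d>1/2$. This proves compactness, $\theta_{k,T}\to\theta_k$, and the first half of (ii).

Composing $J$ with a further fractional integral gives an integral of integer order. So $J$ is injective and $\mathcal CJ$ has infinite rank.

For $d\le1/2$, we have $\|A\|^2=\sum_{\ell<T}(T-\ell)a_\ell^2\asymp\kappa T^{2d}$, while $\|A\|^2-\|\Phi\|^2=\|A(I-C)\|^2\le MT^{2d}$. This completes (ii).

*Uniform bounds.* Put $d_0=\min\{d,1/4\}$. By Young's inequality, the operators $J$, $J^*$, $T^{-d}A$ and $T^{-d}A'$ map $L^r$ to $L^s$ with uniformly bounded norms whenever $0\le1/r-1/s\le d_0/2$. By (8), $C$ is uniformly bounded on each $L^r$ with $r\ge2$, and the same holds for $\mathcal C$.

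Iterate the relations

$$
U_k=\sigma_k^{-1}CA'w_k,\qquad w_k=\sigma_k^{-1}AU_k\tag{9}
$$

finitely many times, starting from $L^2$. This bounds the step functions of $w_k$ and $U_k$ in $L^\infty$, so their entries are $O(T^{-1/2})$. The same iteration of $f=\theta^{-1}J^*\mathcal CJf$ completes (i).

*Shifts.* Say that $x$ has regularity $\iota$ if $\|\mathbf L^\ell x-x\|^2\le M(\ell/T)^\iota$ for all $\ell\ge1$. Unit vectors have regularity zero. We show that if one of $w_k,U_k$ has regularity $\iota\in[0,1]$, then the other has regularity $\min\{1,\iota+2d_0\}$. Finitely many applications prove (iii).

Call the first vector $x$, and write $\widehat x(\omega)=\sum_tx_te^{\mathrm it\omega}$. For $h=\pi2^{-j}$ with $j\ge1$, Parseval's identity with $\ell=2^{j-1}$ gives

$$
\int_{h\le|\omega|\le2h}|\widehat x|^2\,d\omega\le M(Th)^{-\iota}.
$$

We also have

$$
T^{-d}\Big|\sum_{\ell<T}a_\ell e^{\mathrm i\ell\omega}\Big|\le M(T|\omega|)^{-d_0},\qquad 0<|\omega|\le\pi .
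$$

This is immediate for $T|\omega|\le1$. Otherwise, split the sum at $\ell=\lceil1/|\omega|\rceil$ and apply summation by parts to the second piece. The sum is then at most $M(|\omega|^{-d}+T^{d-1}/|\omega|)$, which gives the bound.

Let $z$ be the convolution on $\mathbb Z$ of $x$ with $(T^{-d}a_\ell)_{0\le\ell<T}$ or with its reversal, as (9) requires. Since $0<\iota+2d_0<2$,

$$
\|\mathbf L^\ell z-z\|^2\le M\sum_{h=\pi2^{-j}}\min\{1,\ell^2h^2\}(Th)^{-\iota-2d_0}\le M(\ell/T)^{\iota+2d_0}.
$$

The entries of $z$ are $O(T^{-1/2})$, so restricting $z$ to $\{1,\dots,T\}$ adds at most $M\ell/T$ to this bound. By (8), applying $C$ adds a term of the same order. Division by $\sqrt{\theta_{k,T}}$ now produces the other vector in (9). This proves the claim for $\ell\le T$, and it is trivial for $\ell>T$. □

### C.2 Proof of Lemma 2

Put $\lambda=\lambda_k(H+D)$. By Weyl's inequality, the compression of $\lambda I-H-D$ to $v^\perp$ differs from $W^{-1}$ by at most $2\|D\|_{\rm sp}\le g/2$ in spectral norm. It therefore has an inverse $\widetilde W$ with $\|\widetilde W-W\|_{\rm sp}\le4g^{-2}\|D\|_{\rm sp}$. Since $\lambda I-H-D$ is singular, its Schur complement vanishes. That is, $\lambda-v'(H+D)v=x'\widetilde Wx$. □

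### C.3 Proof of Lemma 3

Stack all the innovations in a sequence $\mathbf e$. Then $y_i=B_i\mathbf e$ and $y_i^0=B_i^0\mathbf e$, where the blocks multiplying $\varepsilon_s$ are $\sum_\ell w_{i,s+\ell}\Psi_\ell$ and $w_{i,s}\Psi$ respectively. The triangle inequality gives $\|B_i\|\le\sum_\ell\varphi_\ell$ for all $i$, which is the first claim of (i).

For fixed $k$, Lemma 1(iii) and the Cauchy–Schwarz inequality give

$$
\|B_k-B_k^0\|^2\le\Big(\sum_\ell\varphi_\ell\|\mathbf L^\ell w_k-w_k\|\Big)^2\le M\delta_T .
$$

Since $\|B_k^0\|_{\rm sp}^2=\lambda_{\max}(\Omega)\le\nu^{-1/2}$, both $\|B_k\|_{\rm sp}^2$ and $\|B_k^0\|_{\rm sp}^2$ are at most $M\zeta$. Under Assumption 3.1, the same bounds with $\zeta=1/N$ follow directly from the triangle inequality.

Four moments give $\operatorname{var}(\mathbf e'H\mathbf e)\le M\|H\|^2$. Part (ii) follows by applying this to $B_j^{0\prime}B_k^0$, whose norm is $\|\Omega\|$, then to $B_j'(B_k-B_k^0)+(B_j-B_j^0)'B_k^0$, and then to $B_i'B_k$.

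For the means, let $G_h=\sum_\ell\Psi_{\ell+h}\Psi_\ell'$, $h\in\mathbb Z$, be the autocovariances of $u_t$, with $\Psi_\ell=0$ for $\ell<0$. Then

$$
\mathbb Ey_iy_k'=\sum_hG_h\langle w_i,\mathbf L^hw_k\rangle,\qquad \sum_hG_h=\Omega.\tag{10}
$$

Put $\bar\varphi_h=\sum_\ell\varphi_\ell\varphi_{\ell+|h|}$. We have

$$
|\operatorname{tr}G_h|\le\bar\varphi_h,\qquad \sum_h\bar\varphi_h\le M,\qquad \sum_h\bar\varphi_h\min\{1,|h|/T\}\le M\delta_T .
$$

The identity $1-\langle w_k,\mathbf L^hw_k\rangle=\frac12\|\mathbf L^hw_k-w_k\|^2$ now gives $|\mathbb E\|y_k\|^2-1|\le M\delta_T$. Finally, Bessel's inequality gives

$$
\sum_{i\ne k}(\mathbb Ey_i'y_k)^2\le\Big(\sum_h\bar\varphi_h\|\mathbf L^hw_k-w_k\|\Big)^2\le M\delta_T.\qquad\square
$$

### C.4 Proof of Lemma 4

Put $\bar\varepsilon_{i,k}=\sum_tw_{k,t}\varepsilon_{t,i}$. The vectors $\bar\varepsilon_i=(\bar\varepsilon_{i,k})_{k\le K}$ are i.i.d. over $i$, with mean zero and covariance $I_K$. By Lemma 1(iii) and Lyapunov's theorem, $\bar\varepsilon_1\Rightarrow\mathcal N(0,I_K)$. Also $\mathbb E\bar\varepsilon_{1,k}^4=3+O(1/T)$.

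Skorokhod's representation and the convergence of fourth moments give a coupling with $g_1\sim\mathcal N(0,I_K)$ such that $\mathbb E\|\bar\varepsilon_1-g_1\|^4\to0$. Take independent copies of this coupling over $i$, and consider

$$
\sum_{i,j}(\Psi'\Psi)_{ij}\big(\bar\varepsilon_{i,k}\bar\varepsilon_{j,k}-g_{i,k}g_{j,k}\big).
$$

The differences in parentheses have mean zero and second moments that are uniformly $o(1)$. They are uncorrelated for distinct unordered pairs $\{i,j\}$. The sum is therefore $o(\|\Omega\|)$ in $L^2$. By rotation invariance, the $K$ standardized Gaussian quadratic forms are independent copies of $\chi_\Omega$.

For $r\ge3$, the $r$-th cumulant of $\chi_\Omega$ is a fixed positive multiple of $\operatorname{tr}\Omega^r/\|\Omega\|^r$. This ratio lies between $x^r$ and $x^{r-2}$, where $x=\lambda_{\max}(\Omega)/\|\Omega\|\le1$. If $x\to0$, normality follows by the method of moments. Conversely, each moment of $\chi_\Omega$ is bounded, so a normal limit forces the third cumulant, and hence $x$, to vanish. □

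## D Proofs of Lemmas 5–7

We use three published inequalities.

**(a)** If an $N\times n$ matrix $Z$ has independent centered entries with fourth moments at most one, then $\mathbb E\|Z\|_{\rm sp}^2\le M(N+n)$. Latała (2005) gives $\mathbb E\|Z\|_{\rm sp}\le M\sqrt{N+n}$. The second moment follows from $\mathbb E\|Z\|_{\rm sp}^2\le M\{(\mathbb E\|Z\|_{\rm sp})^2+\mathbb E\max Z_{ij}^2\}$ (Ledoux and Talagrand, 1991, Theorem 6.20), since $\mathbb E\max Z_{ij}^2\le\sqrt{Nn}$.

**(b)** Talagrand's inequality (Klein and Rio, 2005). Let $Z_\alpha$ be independent centered vectors in a finite-dimensional normed space, each of norm at most $b$. Let $\Lambda$ be the norm of their sum. Let $\varsigma^2$ be the supremum of $\sum_\alpha\mathbb Ef(Z_\alpha)^2$ over linear functionals $f$ of norm at most one. Then

$$
\mathbb P(|\Lambda-\mathbb E\Lambda|\ge x)\le2\exp\Big(-\frac{x^2}{2\varsigma^2+4b\,\mathbb E\Lambda+3bx}\Big).
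$$

**(c)** The Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). If $F$ is a square integrable function of independent variables, and $F^\alpha$ results from replacing variable $\alpha$ by an independent copy, then $\operatorname{var}F\le\frac12\sum_\alpha\mathbb E(F-F^\alpha)^2$.

Let $\varepsilon^{(\ell)}=[\varepsilon_{1-\ell},\dots,\varepsilon_{T-\ell}]$, and index the scalar innovations by $\alpha=(s,i)$. There are non-random $N\times T$ matrices $E_\alpha$ such that

$$
Y=T^{-d}\sum_\ell\Psi_\ell\varepsilon^{(\ell)}\Phi=\sum_\alpha\varepsilon_\alpha E_\alpha .\tag{11}
$$

For fixed $N$ and $T$ we have $\sum_\alpha\|E_\alpha\|<\infty$, so (b) and (c) apply to this countable family by passing to the limit.

Recall that $\|\Psi_\ell\|_{\rm sp}\le\varphi_\ell/\sqrt N$, $\ \|\Phi\|_{\rm sp}\le MT^d$ and $\|\Phi\|^2\le M\kappa T^{2d}$. Apply Minkowski's inequality over $\ell$ to $\langle Y,H\rangle=\operatorname{tr}(Y'H)$, to $Yv$ and to $Y'z$. For all non-random $H,v,z$, this gives

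$$
\sum_\alpha\langle E_\alpha,H\rangle^2\le\frac MN\|H\|^2,\qquad \sum_\alpha\|E_\alpha v\|^2\le M\|v\|^2,\qquad \sum_\alpha\|E_\alpha'z\|^2\le\frac{M\kappa}N\|z\|^2.\tag{12}
$$

Each row of $\Phi$ has squared norm at most $\sum_{\ell<T}a_\ell^2\le M\kappa T^{2d-1}$. Together with the last bound in (12), this gives

$$
\sup_\alpha\|E_\alpha\|^2\le\frac{M\kappa}{NT},\qquad \sum_\alpha\|E_\alpha\|^2\le M\kappa.\tag{13}
$$

### D.1 Proof of Lemma 5

Put $Q=C(I-P_m)$, so that $\|AQ\|_{\rm sp}=\sigma_{m+1}$. By (11),

$$
\mathbb E\|Y(I-P_m)\|_{\rm sp}\le MN^{-1/2}T^{-d}\,\mathbb E\|\varepsilon AQ\|_{\rm sp}.
$$

For $1\le n\le T$, split $A=A_1+A_2$, where $A_1$ contains the lags $\ell<n$. Then $\|A_1\|_{\rm sp}\le Mn^d$ and $\|A_2\|^2\le MT\sum_{n\le\ell<T}\ell^{2d-2}$.

*Case $d<1/2$.* Take $n=\lceil\eta T\rceil$ with $\eta\in(0,1)$ fixed. For $h=1,2,4,\dots$ below $n$, let $A^{(h)}$ be the part of $A_1$ with lags in $[h,2h)$.

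Distinct columns of $\varepsilon A^{(h)}$ whose indices agree modulo $h$ involve disjoint innovations. So $\varepsilon A^{(h)}$ consists of $h$ submatrices with at most $2T/h$ columns each. Each submatrix has independent centered entries with fourth moments at most $Mh^{4d-2}$. Summing their squared norms and using (a), we get

$$
\mathbb E\|\varepsilon A^{(h)}\|_{\rm sp}^2\le Mh^{2d}(N+T/h).
$$

Lag zero is covered directly by (a). Summing the square roots over $h$ gives

$$
N^{-1/2}T^{-d}\,\mathbb E\|\varepsilon A_1Q\|_{\rm sp}\le M\big((n/T)^d+\sqrt{\kappa/N}\big).
$$

Next put $B=T^{-d}A_2Q$. Then $\|B\|_{\rm sp}\le\sqrt{\theta_{m+1,T}}+M(n/T)^d$ and $\|B\|^2\le M\eta^{2d-1}$. The rows of $\varepsilon$ are independent, so

$$
\mathbb E\|N^{-1}B'\varepsilon'\varepsilon B-B'B\|^2\le M\|B\|^4/N\to0 .
$$

Altogether, $\limsup_T\mathbb E\|Y(I-P_m)\|_{\rm sp}\le M(\sqrt{\theta_{m+1}}+\eta^d)$. Let $\eta\to0$ and $m\to\infty$.

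*Case $d=1/2$.* Put $B=T^{-1/2}AQ$. Each entry of $\varepsilon BB'\varepsilon'-\|B\|^2I_N$ has second moment at most $M\|B'B\|^2$. Hence

$$
N^{-1}\mathbb E\|\varepsilon B\|_{\rm sp}^2\le\frac{M\kappa}N+M\Big(\sum_{j>m}\theta_{j,T}^2\Big)^{1/2}.
$$

With $n=\lceil T/j\rceil$, the inequality $\sigma_j\le\|A_1\|_{\rm sp}+\|A_2\|/\sqrt j$ gives $\theta_{j,T}\le M(1+\log j)/j$, uniformly in $j\le T$. These bounds are square summable, so (5) follows. □

### D.2 Proof of Lemma 6

Put $V=\mathbb EYY'$, so that $b_k^*=\operatorname{tr}(V\Omega)/\theta_{k,T}$.

*Order of the bias.* By (13), $\operatorname{tr}V\le M\kappa$, and hence $\operatorname{tr}(V\Omega)\le M\kappa/N$. For the lower bound, note that for $x\in\mathbb R^T$,

$$
\mathbb E\|\Psi'\mathbf ux\|^2=\frac1{2\pi}\int_{-\pi}^\pi f(\omega)|\widehat x(\omega)|^2d\omega,\qquad f(\omega)=\Big\|\Psi'\sum_\ell\Psi_\ell e^{\mathrm i\ell\omega}\Big\|^2 .
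$$

Here $f\le M/N$, $\ f(0)=1/\nu\ge1/N$, and

$$
\big|\sqrt{f(\omega)}-\sqrt{f(0)}\big|\le MN^{-1/2}\sum_\ell\varphi_\ell|e^{\mathrm i\ell\omega}-1| .
$$

So $f\ge1/(4N)$ on a fixed interval $|\omega|\le\omega_0$.

Let $x$ be column $t$ of $A$, so that $|\widehat x(\omega)|=|\sum_{\ell<t}a_\ell e^{\mathrm i\ell\omega}|$. For large $t$, a fixed positive fraction of $\int|\widehat x|^2$ comes from $|\omega|\le\omega_0$. For $d<1/2$, this holds because the sums converge in $L^2$ to $(1-e^{\mathrm i\omega})^{-d}$. For $d=1/2$, summation by parts bounds the sums outside the interval, while the total integral diverges.

Summing over columns gives $\mathbb E\|\Psi'\mathbf uA\|^2\ge\kappa T^{2d}/(MN)$. Replacing $A$ by $AC$ lowers the left side by $\mathbb E\|\Psi'\mathbf uA(I-C)\|^2\le MT^{2d}/N$. Since $\kappa\to\infty$, we obtain $\operatorname{tr}(V\Omega)\asymp\kappa/N$.

*The mean.* With $h_{\alpha\beta}=E_\alpha'E_\beta U_k$, we have

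$$
\rho_k=\sum_{\alpha\ne\beta}\varepsilon_\alpha\varepsilon_\beta h_{\alpha\beta}+\sum_\alpha(\varepsilon_\alpha^2-1)h_{\alpha\alpha},\tag{14}
$$

and therefore

$$
\mathbb E\|\rho_k\|^2=\sum_{\alpha,\beta}\|h_{\alpha\beta}\|^2+\sum_{\alpha,\beta}h_{\alpha\beta}'h_{\beta\alpha}+(\mathbb E\varepsilon_{1,1}^4-3)\sum_\alpha\|h_{\alpha\alpha}\|^2 .
$$

The first sum equals $\theta_{k,T}\operatorname{tr}(V\,\mathbb Ey_ky_k')$. Since $\|G_h\|_{\rm sp}\le\bar\varphi_h/N$, (10) and Lemma 1(iii) give $\|\mathbb Ey_ky_k'-\Omega\|_{\rm sp}\le M\delta_T/N$. The first sum is thus $\theta_{k,T}^2b_k^*+o(\kappa/N)$.

Expanded in the basis $(U_j)$, the second sum equals $\theta_{k,T}\sum_j\theta_{j,T}\operatorname{tr}[(\mathbb Ey_ky_j')^2]$. By (10) and the inequalities of Minkowski and Bessel, its absolute value is at most

$$
M\sum_j\|\mathbb Ey_jy_k'\|^2\le M\Big(\sum_h\|G_h\|\Big)^2\le\frac MN=o(\kappa/N).
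$$

The third sum is at most $M\kappa/(NT)$ by (12) and (13).

*Uniform integrability.* By the last bound, the diagonal part of (14) has second moment $o(\kappa/N)$. Let $\rho^\circ$ be the off-diagonal part. Two applications of Burkholder's inequality show that the $L^4$ norm of each coordinate of $\rho^\circ$ is at most $M$ times its $L^2$ norm. Minkowski's inequality then gives

$$
(\mathbb E\|\rho^\circ\|^4)^{1/2}\le M\,\mathbb E\|\rho^\circ\|^2\le M\kappa/N .
$$

So $N\|\rho_k\|^2/\kappa$ is dominated by the sum of a sequence bounded in $L^2$ and a sequence tending to zero in $L^1$. □

### D.3 Proof of Lemma 7

Let $\bar S=\mathbb ES$, which has bounded spectral norm by (12). For an $N\times T$ matrix $Z$, define

$$
F_1(Z)=\lambda_k(Z'Z)-\|ZU_k\|^2,\qquad F_2(Z)=\|(Z'Z-\bar S)U_k\|^2 .
$$

It suffices to construct $Y^\circ$ with $\mathbb P(Y^\circ\ne Y)\to0$ and $\operatorname{var}F(Y^\circ)=o(1/N)$ for $F=F_1,F_2$.

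*Step 1: truncation.* Put

$$
b=N^{-d/8},\qquad \varepsilon_\alpha^\circ=\varepsilon_\alpha\mathbb 1\{|\varepsilon_\alpha|\,\|E_\alpha\|\le b\},\qquad Y^\circ=\sum_\alpha\varepsilon_\alpha^\circ E_\alpha .
$$

For large $T$ we have $\kappa\le N$ and $\kappa\le T^{1-d}$. Hence $\kappa^2=\kappa^{1-d}\kappa^{1+d}\le N^{1-d}T$. By Markov's inequality and (13),

$$
\sum_\alpha\mathbb P(\varepsilon_\alpha^\circ\ne\varepsilon_\alpha)\le\frac{M\kappa^2}{b^4NT}\le MN^{-d/2}.
$$

Thus $\mathbb P(Y^\circ\ne Y)\to0$. The Cauchy–Schwarz inequality gives $(\mathbb E\varepsilon_\alpha^\circ)^2\le\mathbb P(\varepsilon_\alpha^\circ\ne\varepsilon_\alpha)$. By duality, the first bound in (12) then gives

$$
\|\mathbb EY^\circ\|^2\le\frac MN\sum_\alpha(\mathbb E\varepsilon_\alpha^\circ)^2\to0 .
$$

*Step 2: the gaps fail with exponentially small probability.* For $j\le k+1$, let $\Lambda_j$ be the sum of the $j$ largest singular values of $Y^\circ-\mathbb EY^\circ$. This sum is a norm, and it is at most $\sqrt j$ times the Frobenius norm. So (b) applies, with summands bounded by $Mb$ and with $\varsigma^2\le M/N$ by (12).

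By (6) and Step 1, $\Lambda_j\xrightarrow{\mathbb P}\sum_{i\le j}\sqrt{\theta_i}$. The means $\mathbb E\Lambda_j$ are bounded, since otherwise (b) with $x=\mathbb E\Lambda_j/2$ would contradict this convergence. Therefore

$$
\mathbb P(|\Lambda_j-\mathbb E\Lambda_j|\ge x)\le2\exp\big(-N^{d/8}\min\{x,x^2\}/M\big),
$$

and $\mathbb E\Lambda_j\to\sum_{i\le j}\sqrt{\theta_i}$. In particular, every moment of $\|Y^\circ\|_{\rm sp}$ is bounded.

By Theorem 1, $g=\min_{j\le k}(\theta_j-\theta_{j+1})$ is positive. Define

$$
\mathcal G=\{Z:\ |\lambda_j(Z'Z)-\theta_j|\le g/4\ \text{ for all }j\le k+1\}.
$$

The tail bound gives $\mathbb P(Y^\circ\notin\mathcal G)\le M\exp(-N^{d/8}/M)$. Hence

$$
\mathbb E\big[(1+\|Y^\circ\|_{\rm sp})^6;\ Y^\circ\notin\mathcal G\big]=O(N^{-3}).\tag{15}
$$

*Step 3: expansion.* Let $\|H\|\le2b$. For every $Z$, both functions satisfy

$$
|F(Z+H)-F(Z)|\le M(1+\|Z\|_{\rm sp})^3\|H\|.\tag{16}
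$$

Now let $Z\in\mathcal G$. Let $v$ be the $k$-th unit eigenvector of $Z'Z$, and put $\rho=(Z'Z-\bar S)U_k$. Define

$$
R(H)=\|Hv\|^2+\|HU_k\|^2+\|H\rho\|^2+\|H'Zv\|^2+\|H'ZU_k\|^2 .
$$

The perturbation of $Z'Z$ is $D=Z'H+H'Z+H'H$. It satisfies $\|D\|_{\rm sp}\le Mb$ and $\|Dv\|^2+\|DU_k\|^2\le MR(H)$. For large $T$, Lemma 2 gives

$$
\lambda_k(Z'Z+D)=\|(Z+H)v\|^2+O(R(H)).
$$

We also have $F_2(Z+H)=F_2(Z)+2\rho'DU_k+\|DU_k\|^2$. In both cases, therefore,

$$
|F(Z+H)-F(Z)-\langle\nabla,H\rangle|\le MR(H),\tag{17}
$$

where $\nabla=2Z(vv'-U_kU_k')$ for $F_1$ and $\nabla=2Z(\rho U_k'+U_k\rho')$ for $F_2$.

The five vectors appearing in $R$ are bounded on $\mathcal G$. By (12), $\sum_\alpha R(E_\alpha)\le M$. By (13), it follows that

$$
\sum_\alpha R(E_\alpha)^2\le\frac{M\kappa}{NT}.\tag{18}
$$

*Step 4: variance.* Let $(\varepsilon_\alpha^*)$ be an independent copy of $(\varepsilon_\alpha^\circ)$, and put $\Delta_\alpha=\varepsilon_\alpha^*-\varepsilon_\alpha^\circ$. Each squared difference in (c) is symmetric in $\varepsilon_\alpha^\circ$ and $\varepsilon_\alpha^*$. Hence

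$$
\operatorname{var}F(Y^\circ)\le\sum_\alpha\mathbb E\Big[\big(F(Y^\circ+\Delta_\alpha E_\alpha)-F(Y^\circ)\big)^2;\ |\varepsilon_\alpha^\circ|\le|\varepsilon_\alpha^*|\Big].
$$

On the indicated event, $|\Delta_\alpha|\le2|\varepsilon_\alpha^*|$. This upper bound is independent of $Y^\circ$ and has a bounded fourth moment.

Take $Z=Y^\circ$. On $\mathcal G$, use (17), (18) and the first bound in (12). Off $\mathcal G$, use (16), (13) and (15). This gives

$$
\operatorname{var}F(Y^\circ)\le\frac MN\Big(\mathbb E\big[\|\nabla\|^2;\ Y^\circ\in\mathcal G\big]+\frac\kappa T+\frac\kappa{N^2}\Big).
$$

On $\mathcal G$, $\|\nabla\|$ is bounded. It tends to zero in probability, by (6) for $F_1$ and by Lemma 6 for $F_2$. The expectation therefore vanishes. Finally, $\kappa/T\to0$ because $d>0$, and $\kappa/N^2\to0$. Hence $\operatorname{var}F(Y^\circ)=o(1/N)$. □
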